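# On the Price of Monotonicity in Ordinal Classification with V-Shaped Difference Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study ordinal classification with $K$ classes, where the class distribution increases with the attributes in the sense of stochastic dominance. For V-shaped losses that depend only on the difference between the true and the predicted label, Kotłowski and Słowiński showed that the Bayes classifier is guaranteed to be monotone exactly when the loss is convex. We determine how much is lost without convexity. Over all such losses and distributions, the worst-case ratio of the best monotone risk to the Bayes risk is $2-\Theta(1/\log K)$. The upper bound holds for any number of attributes, and the lower bound needs only four. For losses that are concave in the distance between the labels, the supremum of the ratio over all $K$ is $3/2$. For 0-1 loss, we find the exact worst case over all $K$ at every value of the Bayes risk. When the attributes have a density, the same bounds describe the limiting risk of isotonic classification.

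**Index Terms**—Ordinal classification, monotonicity constraints, stochastic dominance, isotonic classification, nonconvex loss, Bayes risk

## 1 Introduction

A classifier used for credit rating or medical grading is often required to be monotone: improving an object on every attribute must not lower its class. The usual justification is that the data follow the same principle, up to noise. Kotłowski and Słowiński [1] made this precise by assuming that the conditional class distributions are ordered by stochastic dominance. They found that the assumption supports monotone classifiers only for certain losses. Among V-shaped losses of the form $c(y-k)$, the Bayes classifier is monotone for all such distributions if and only if $c$ is convex. They argued that otherwise there is no reason to minimize the risk over monotone functions.

Nonconvex losses are nevertheless common. Plain accuracy is one of the most frequent performance measures for monotone classifiers [2]. Data sets are made monotone by changing as few labels as possible [3], and isotonic regression is carried out with nonconvex losses to gain robustness [4]. One would like to know how much monotonicity can cost in these cases.

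The theory known to us addresses only whether the cost is zero. Conditions for optimal decisions to be monotone are the subject of monotone comparative statics [5], [6], [7]. Later work on isotonic methods [8], [9] shows that a single fit is optimal among monotone fits for a whole family of losses, but does not bound its distance from a nonmonotone Bayes classifier. The closest quantitative result is the inequality of Cover and Hart [10]. Applied to a random conditional quantile, their argument shows that for 0-1 loss some monotone classifier has risk at most $2L^*-(L^*)^2$, where $L^*$ is the Bayes risk. It also gives the factor 2 for losses that are metrics, but a V-shaped loss need not satisfy the triangle inequality.

This paper makes two contributions. First, we show that over all V-shaped difference losses, the worst-case ratio of the best monotone risk to the Bayes risk is $2-\Theta(1/\log K)$. Convexity can thus be dropped at the price of a universal constant. The worst case is below 2 for every $K$, but comes within $\epsilon$ of 2 once the number of classes is exponential in $1/\epsilon$. The examples have four attributes and use the loss that, up to an arbitrarily small perturbation, counts errors beyond a given tolerance.

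Second, we treat concave losses, which include all the power losses excluded by [1, Corollary 1]. Here the sharp constant over all $K$ is $3/2$, and it is achieved by a conditional quantile. For 0-1 loss we replace the Cover–Hart parabola by the exact worst-case curve. As a consequence, we obtain the extent to which the consistency theorem for isotonic classification [1, Theorem 12] carries over to nonconvex losses.

Several tools are borrowed. Random thresholds and randomly shifted partitions are standard in rounding algorithms for metric labeling [11]. The min-max form of our classifier imitates the classical formula for isotonic regression [12]. The use of two lexicographic orders in Section 4.2 follows known constructions of incidences between points and rectangles [13], [14]. To our knowledge, the bounds themselves are new.

## 2 Problem Statement

Let $(x,y)$ be drawn from a distribution $P$ on $\mathbb{R}^m\times\mathcal{Y}$, where $\mathcal{Y}=\{1,\dots,K\}$ and $K\ge2$. We write $x\succeq x'$ if $x$ is at least $x'$ in every coordinate. A function $h$ is *monotone* if $x\succeq x'$ implies $h(x)\ge h(x')$. Following [1], we call $P$ *monotonically constrained* if $P(y\ge k|x)$ is monotone in $x$ for every $k$. Equivalently, $\mathbb{E}[g(y)|x]$ is monotone for every nondecreasing $g$.

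A loss function satisfies $L(y,y)=0$ and $L(y,k)>0$ for $k\ne y$. It is *V-shaped* if $L(y,k)$ does not decrease as $k$ moves away from $y$ in either direction. It is a *difference loss* if $L(y,k)=c(y-k)$, where $c$ need not be symmetric. The conditional risk of a label is $R_x(k)=\mathbb{E}[L(y,k)|x]$, and the risk of a classifier is $L(h)=\mathbb{E}[R_x(h(x))]$. We compare

$$L^*=\inf_h L(h)\qquad\text{and}\qquad L^\circ=\inf_{h\text{ monotone}}L(h),$$

where all classifiers are measurable. By [1, Theorem 2], $L^\circ=L^*$ whenever $P$ is monotonically constrained and $L$ is a convex difference loss.

The V-shape alone gives no bound on $L^\circ/L^*$. To see this, take $K=3$, let a mistake cost $\epsilon^2$ when $y=1$, and let all other mistakes cost 1. Consider two objects $x\succeq x'$ of probabilities $\epsilon$ and $1-\epsilon$, with

$$P(y|x)=(0,1-\epsilon,\epsilon),\qquad P(y|x')=(1-\epsilon,0,\epsilon).$$

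Predicting 2 at $x$ and 3 at $x'$ has risk at most $2\epsilon^2$. A monotone classifier has $h(x')\ne3$ or $h(x)=3$, and hence risk at least $\epsilon(1-\epsilon)$.

For difference losses the situation is much better. Let $\Gamma_K$ be the supremum of $L^\circ/L^*$ over all $m$, all V-shaped difference losses on $K$ classes, and all monotonically constrained distributions with $L^*>0$. Our main result is the following:

**Theorem 1.** *For every $K\ge2$,*

$$2-\frac{8}{\log_2K}\ \le\ \Gamma_K\ \le\ 2-\frac{1}{240\log_2K}.$$

*The lower bound remains true if the supremum is restricted to $m=4$ and to distributions for which $P(x)$ has a density.*

The two bounds are proved in Sections 3 and 4. We have not optimized the constants 8 and 240.

## 3 The Upper Bound

In this section, $P$ is monotonically constrained and $L$ is a V-shaped difference loss. We first obtain the factor 2 by a short argument, and then improve it.

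### 3.1 One-Sided Risks and Cumulated Loss

Let us split the conditional risk as $R_x(k)=A_x(k)+B_x(k)$, where

$$A_x(k)=\mathbb{E}[L(y,k)1_{y>k}|x],\qquad B_x(k)=\mathbb{E}[L(y,k)1_{y<k}|x].$$

**Lemma 1.** *$A_x(k)$ is nondecreasing in $x$ and nonincreasing in $k$. $B_x(k)$ is nonincreasing in $x$ and nondecreasing in $k$.*

**Proof.** The function $c(z)1_{z>0}$ is nondecreasing and $c(z)1_{z<0}$ is nonincreasing. Substitute $z=y-k$ and use stochastic dominance. □

Define the *cumulated loss* $\tilde c$ by $\tilde c(0)=0$ and, for $z>0$,

$$\tilde c(z)=c(1)+\dots+c(z),\qquad \tilde c(-z)=c(-1)+\dots+c(-z).$$

This loss is convex. For instance, cumulating 0-1 loss gives absolute error.

**Theorem 2.** *The Bayes classifier $\tilde h$ for the cumulated loss, with ties resolved toward the lowest label, is monotone and satisfies $L(\tilde h)\le2L^*$.*

**Proof.** Passing from $k$ to $k+1$ changes the conditional cumulated risk by $B_x(k+1)-A_x(k)$. This quantity is nondecreasing in $k$ and nonincreasing in $x$. Hence $\tilde h(x)$ is the first $k$ at which it is nonnegative, or $K$ if there is none, and $\tilde h$ is monotone.

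Let $k=\tilde h(x)$. For $k'>k$ we have $A_x(k)\le B_x(k+1)\le B_x(k')$ and $B_x(k)\le B_x(k')$. For $k'<k$ we have $B_x(k)\le A_x(k-1)\le A_x(k')$ and $A_x(k)\le A_x(k')$. In both cases $R_x(k)\le2R_x(k')$. □

### 3.2 The Min-Max Classifier

The classifier $\tilde h$ compares adjacent labels only. To do better, we compare all pairs of labels, and settle close comparisons halfway. Put

$$\Lambda=\log_2K,\qquad S=\sqrt\Lambda,\qquad \eta=\frac1{60\Lambda},\qquad \gamma=\frac{2\eta}{S}.$$

For integers $j\ge0$ and $0\le D<K$, let

$$\ell(D)=\log_2(D+1),\qquad \tau_j(D)=j\eta+\gamma(\Lambda-\ell(D))\ge0.$$

Given a sign $\sigma$ and an index $j$, define two thresholds $\theta_1(D)<\theta_2(D)$ by

$$(\theta_1,\theta_2)=\begin{cases}(e^{\tau_j},\,e^{\tau_{j+1}})&\text{if }\sigma=+,\\ (e^{-\tau_{j+1}},\,e^{-\tau_j})&\text{if }\sigma=-.\end{cases}$$

For labels $s\le t$, with the thresholds evaluated at $D=t-s$, let

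$$M_x(s,t)=\begin{cases}t&\text{if }B_x(t)\le\theta_1A_x(s),\\ \lfloor(s+t)/2\rfloor&\text{if }\theta_1A_x(s)<B_x(t)\le\theta_2A_x(s),\\ s&\text{if }B_x(t)>\theta_2A_x(s).\end{cases}\tag{1}$$

The *min-max classifier* is

$$h_{\sigma,j}(x)=\min_{s}\ \max_{t\ge s}\ M_x(s,t).\tag{2}$$

By Lemma 1, each $M_x(s,t)$ is monotone in $x$, and therefore so is $h_{\sigma,j}$.

We choose $\sigma$ uniformly at random. Independently, we choose the index $J$ from the geometric distribution $\Pr(J\ge j)=(1+1/S)^{-j}$. The analysis rests on the following lemma, proved in the Appendix:

**Lemma 2.** *Let $a\ge0$, and let $f$ be a nondecreasing function on $\{0,\dots,D_{\max}\}$, where $D_{\max}<K$ and $f(0)=0$. Define*

$$D_j^\pm=\max\{D: f(D)\le e^{\pm\tau_j(D)}a\},$$

$$d_{+,j}=\max\{D_j^+,\lceil D_{j+1}^+/2\rceil\},\qquad d_{-,j}=\max\{D_{j+1}^-,\lceil D_j^-/2\rceil\}.$$

*Then $\mathbb{E}[f(d_{\sigma,J})]\le\kappa a$, where $\kappa=1-1/(240\Lambda)$.*

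Informally, the half step costs nothing when consecutive distances $D_j^\pm$ are within a factor 2 of each other. When the distances double often, the dependence of $\tau_j$ on $D$ provides the gain instead.

**Theorem 3.** *For every $x$ and every label $k$,*

$$\mathbb{E}_{\sigma,J}\big[R_x(h_{\sigma,J}(x))\big]\le\Big(2-\frac1{240\log_2K}\Big)R_x(k).$$

**Proof.** We omit the subscript $x$ and write $a=A(k)$, $b=B(k)$, and $h=h_{\sigma,J}(x)$. Define $d,d'\ge0$ by

$$k+d=\max_{t\ge k}M(k,t),\qquad k-d'=\min_{s\le k}M(s,k).$$

Taking $s=k$ in (2) shows that $h\le k+d$. The inner maximum in (2) is at least $M(s,k)$ when $s\le k$, and it exceeds $k$ when $s>k$. Thus $h\ge k-d'$, and Lemma 1 gives

$$R(h)\le A(k-d')+B(k+d).\tag{3}$$

Apply Lemma 2 to $a$ and $f(D)=B(k+D)-b$. Consider the displacement $M(k,k+D)-k$. In the first case of (1) it equals $D$, and $f(D)\le\theta_1(D)a$. In the second case it equals $\lfloor D/2\rfloor$, and $f(D)\le\theta_2(D)a$. In the third case it is zero. Hence $d\le d_{\sigma,J}$, and

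$$\mathbb{E}[B(k+d)]\le b+\kappa a.$$

Next, apply Lemma 2 to $b$ and $f(D)=A(k-D)-a$. Consider the displacement $k-M(k-D,k)$. In the third case of (1) it equals $D$, and $f(D)\le b/\theta_2(D)$. In the second case it equals $\lceil D/2\rceil$, and $f(D)\le b/\theta_1(D)$. In the first case it is zero. Since $(1/\theta_2,1/\theta_1)$ are the thresholds of the opposite sign, $d'\le d_{-\sigma,J}$. Therefore

$$\mathbb{E}[A(k-d')]\le a+\kappa b.$$

Substituting both bounds into (3) gives $\mathbb{E}[R(h)]\le(1+\kappa)(a+b)$. □

Take $k$ to be the Bayes label at $x$ and average over $x$. Some classifier $h_{\sigma,j}$ then has risk at most $(1+\kappa)L^*$, which proves the upper bound in Theorem 1. Notice that only Lemma 1 was used. The bound therefore holds on any partially ordered input space, and for any loss that is V-shaped in each of its two arguments.

## 4 The Lower Bound

In this section, we prove the following theorem:

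**Theorem 4.** *Let $r\ge2$ be an integer and let $K\ge12\cdot4^r$. There exist a V-shaped difference loss and a monotonically constrained distribution on $\mathbb{R}^4\times\mathcal{Y}$ such that $P(x)$ has a density and*

$$L^\circ>(2-1/r)\,L^*>0.$$

This implies the lower bound in Theorem 1. For $K<192$ that bound is below 1, so there is nothing to prove. For $K\ge192$, the largest admissible $r$ satisfies $\log_2K<2r+6\le8r$.

The example has upper and lower objects, each with a level between 1 and $r$. The Bayes risk of an object, in suitable units, equals its level. Each object is linked to one object of every level on the other side, and almost every link forces one extra unit of risk. The main difficulty is to prevent a single payment from resolving several links. We achieve this by placing the links at exponentially different scales of the label set.

### 4.1 Tolerance Loss

Let $N=4^{r+1}-1$. Since $K\ge3N$, we may shift the labels so that they include $1-N,\dots,2N$. Any further labels receive probability zero. We work with the *tolerance loss* $c(z)=1_{|z|\ge N}$, and make it strictly positive at the end.

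A *profile* is a pair of functions $a,b:\{1,\dots,N\}\to[0,r]$ with $a$ nonincreasing and $b$ nondecreasing. It determines a class distribution by

$$P(y\ge k+N)=\frac{a(k)}{4r},\qquad P(y\le k-N)=\frac{b(k)}{4r}\qquad(1\le k\le N),$$

together with $P(y\le1)=P(y\ge N)=1/2$. The distribution with profile $(a,b)$ stochastically dominates the one with profile $(a',b')$ whenever $a\ge a'$ and $b\le b'$.

A label $k\in\{1,\dots,N\}$ has conditional risk

$$\frac{a(k)+b(k)}{4r}\le\frac12,\tag{4}$$

while every other label has conditional risk at least $1/2$. Clipping a classifier to $\{1,\dots,N\}$ thus preserves monotonicity and does not increase the risk. We consider only clipped classifiers.

### 4.2 Objects and Dominance Relation

All matrices below are $r\times r$ with entries in $\mathbb{Z}_N$. Let $E_{ij}$ be the matrix with a single 1 in position $(i,j)$, and let $W$ be the additive group of matrices whose row sums all vanish. For $i,j\in\{1,\dots,r\}$:

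1. An *upper object of level $i$* is a matrix whose $i$th row sums to 1 and whose other rows sum to 0.
2. A *lower object of level $j$* is a pair $(j,w)$ with $w\in W$.

Each of these $2r$ groups contains $|W|$ objects. We say that $w+E_{ij}$ and $(j,w)$ are *linked*. For fixed $i$ and $j$, the links form a perfect matching between the upper objects of level $i$ and the lower objects of level $j$.

**Lemma 3.** *The objects can be placed at distinct points of $\mathbb{Z}^4$ so that, for distinct objects, $o\succeq o'$ holds if and only if $o$ is upper, $o'$ is lower, and they are linked.*

**Proof.** Order the possible columns arbitrarily, and regard a matrix $z$ as a word of $r$ columns. Let $p(z)$ be its lexicographic rank when read from left to right, and $q(z)$ its rank when read from right to left. Put

$$\iota(z)=(p(z),-p(z),q(z),-q(z)).$$

Distinct matrices have incomparable images. For a lower object $v=(j,w)$, let $C(v)$ be the set of all matrices that agree with $w$ outside column $j$. Let $\iota(v)$ be the coordinatewise minimum of $\iota$ over $C(v)$.

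We claim that $\iota(z)\succeq\iota(v)$ if and only if $z\in C(v)$. One direction is clear. Conversely, if $\iota(z)\succeq\iota(v)$, then $p(z)$ lies between two values of $p$ on $C(v)$. Words with a common prefix form a lexicographic interval, so $z$ agrees with $w$ in the first $j-1$ columns. The same argument for $q$ gives agreement in the last $r-j$ columns.

An upper object of level $i$ in $C(v)$ has its $j$th column determined by the row sums, so it equals $w+E_{ij}$. Thus an upper object dominates a lower one exactly when they are linked.

If $\iota(v)\succeq\iota(v')$ for lower objects $v$ and $v'$, the claim gives $C(v)\subseteq C(v')$. The two free columns then coincide, and the row sums give $v=v'$. Finally, $\iota(v)\succeq\iota(z)$ would force every matrix in $C(v)$ to equal $z$, which is impossible. □

### 4.3 Class Distributions

For a matrix $z$, let $\varphi(z)\in\{1,\dots,N\}$ be given by

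$$\varphi(z)\equiv-\sum_{i,j}(2^{i+j}-1)z_{ij}\pmod N.$$

An upper object $z$ of level $i$ has *position* $s=\varphi(z)$ and profile

$$a(k)=\begin{cases}r&k<s,\\ i&k\ge s,\end{cases}\qquad b(k)=\#\{j: k-s\ge2^{i+j-1}\}.\tag{5}$$

A lower object $(j,w)$ has position $t=\varphi(w)$ and profile

$$a'(k)=\#\{i: t-k\ge2^{i+j-1}\},\qquad b'(k)=\begin{cases}j&k\le t,\\ r&k>t.\end{cases}\tag{6}$$

The counted indices run over $\{1,\dots,r\}$. By (4), the position of an object is a Bayes label for it, and the minimal conditional risk is its level divided by $4r$.

Consider a link between an upper object of level $i$ and position $s$, and a lower object of level $j$ and position $t$. Then $t-s\equiv2^{i+j}-1\pmod N$. If $t\ge2^{i+j}$, we have $t-s=2^{i+j}-1$, and we call the link *active*. Otherwise $t<s$.

**Lemma 4.** *The class distribution of an upper object stochastically dominates that of every lower object linked to it. Moreover, more than $(r^2-1)|W|$ links are active.*

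**Proof.** Every link satisfies $t-s<2^{i+j}$. For $k<s$ we have $a'(k)\le r=a(k)$. For $k\ge s$ we have $t-k<2^{i+j}$, so $a'(k)\le i=a(k)$. Likewise, $b(k)\le r=b'(k)$ for $k>t$. For $k\le t$ we have $k-s<2^{i+j}$, so $b(k)\le j=b'(k)$. This proves dominance.

Modulo $N$, the map $\varphi$ is a homomorphism on $W$. It is onto, because $\varphi(E_{11}-E_{12})=4$ and $N$ is odd. Hence the positions of the lower objects of each level are uniformly distributed on $\{1,\dots,N\}$. The number of active links is therefore

$$|W|\sum_{i,j}\Big(1-\frac{2^{i+j}-1}{N}\Big)>(r^2-1)|W|,$$

since $\sum_{i,j}2^{i+j}=(2^{r+1}-2)^2<N$. □

### 4.4 Risk of a Monotone Classifier

**Proof of Theorem 4.** First give all objects equal probability. By Lemmas 3 and 4, this distribution is monotonically constrained. We sum conditional risks over the objects, in units of $1/(4r)$. For the Bayes classifier, the sum is $r(r+1)|W|$.

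Let $h$ be monotone. By (5) and (6), an upper object $o$ contributes at least its level plus $b(h(o))$, and a lower object $o'$ contributes at least its level plus $a'(h(o'))$. For an active link between $o$ and $o'$, the inequality $h(o)\ge h(o')$ gives

$$(h(o)-s)+(t-h(o'))\ge2^{i+j}-1.$$

One of these two integers is at least $2^{i+j-1}$. Thus either the index $j$ is counted in $b(h(o))$, or the index $i$ is counted in $a'(h(o'))$. An object has exactly one link to each level, so different links produce different units. By Lemma 4,

$$\frac{L^\circ}{L^*}>1+\frac{r^2-1}{r(r+1)}=2-\frac1r.\tag{7}$$

To obtain a density, spread each upper object uniformly over the cube $\iota(o)+(0,1/3)^4$ and each lower object over $\iota(o')-(0,1/3)^4$, keeping its class distribution. Points of different cubes are related exactly as the corresponding objects are. For a monotone classifier, drawing one uniform point from each cube yields a monotone labeling of the objects whose expected risk equals the risk of the classifier. Hence (7) still holds.

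Outside the cubes, define $P(y\ge k|x)$ as the maximum of $P(y\ge k|x')$ over cube points $x'\preceq x$. If there are no such points, put all mass on the lowest label. The distribution is then monotonically constrained on all of $\mathbb{R}^4$.

Finally, adding $\epsilon1_{z\ne0}$ to $c(z)$ makes the loss strictly positive off the diagonal and changes every risk by at most $\epsilon$. For small $\epsilon$, the strict inequality (7) is preserved. □

## 5 Concave Loss Functions

We call a loss *concave* if $L(y,k)=\psi(|y-k|)$ with $\psi$ nondecreasing and concave. Examples are 0-1 loss and $|y-k|^p$ for $0<p<1$. For these losses the price of monotonicity is smaller, and conditional quantiles suffice.

### 5.1 Quantile Classifiers

For $0<\beta<1$, let

$$q_\beta(x)=\min\{k: P(y\le k|x)\ge\beta\}.$$

This classifier is monotone when $P$ is monotonically constrained. It is a Bayes classifier for the linear loss of [1] with $\alpha=1-\beta$. If an interval of labels has conditional probability $a$ at $x$, then the values of $\beta$ for which $q_\beta(x)$ lies in it form an interval of length $a$.

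**Theorem 5.** *Let $P$ be monotonically constrained and let the loss be concave. If $\beta$ is uniform on $[1/4,3/4]$, then $\mathbb{E}_\beta[L(q_\beta)]\le\frac32L^*$. In particular, $L^\circ\le\frac32L^*$, and no smaller constant is valid for all $K$.*

**Proof.** By concavity, $\psi(D)$ is a nonnegative combination of the functions $\min\{D,w\}/w$ for $w=1,\dots,K-1$. The value $\min\{|y-k|,w\}/w$ is the probability that a uniformly shifted partition of the integers into blocks of length $w$ separates $y$ from $k$. Thus $L$ is a nonnegative combination of *block losses*, each equal to 1 when $y$ and $k$ lie in different blocks of a fixed partition into intervals, and to 0 otherwise.

It suffices to prove $\mathbb{E}_\beta[R_x(q_\beta(x))]\le\frac32R_x(k)$ for every block loss, every $x$, and every $k$. Let $a$ be the conditional probability of the block containing $k$, so that $R_x(k)=1-a$. A subinterval of $[0,1]$ of length $a$ meets $[1/4,3/4]$ in length at least $\min\{a-1/4,\,1/2\}$. Therefore

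$$\mathbb{E}_\beta[R_x(q_\beta(x))]\le1-a\min\{2a-\tfrac12,\,1\}\le\tfrac32(1-a),$$

where the last step uses $1-a(2a-\frac12)=\frac32(1-a)-2(a-\frac12)^2$. Sharpness follows from Theorem 6 below. □

### 5.2 The Exact Bound for 0-1 Loss

Let $G$ be the piecewise linear function on $[0,1)$ through the points

$$(1-1/r,\ 1-1/r^2),\qquad r=1,2,\dots.$$

Its graph is a polygon inscribed in the Cover–Hart parabola, and $G(u)=3u/2$ for $u\le1/2$.

**Theorem 6.** *For 0-1 loss, every monotonically constrained distribution satisfies $L^\circ\le G(L^*)$. Conversely, for every $u\in[0,1)$ and $\epsilon>0$, there exist $K$ and a monotonically constrained distribution with one attribute, having a density, such that $L^*=u$ and $L^\circ\ge G(u)-\epsilon$.*

**Proof.** Fix an integer $r\ge1$. Put $F(0)=0$ and

$$F(t)=\max_{\nu=0,1,2,\dots}\frac{(2r+1)\nu-\nu^2/t}{r(r+1)},\qquad0<t\le1.$$

This function is continuous and nondecreasing, vanishes near 0, and has $F(1)=1$. We draw $\beta$ from the distribution function $F$. The Cauchy–Schwarz inequality gives $(\nu+1)^2/(t+a)\le\nu^2/t+1/a$. Hence, for $0<a\le1-t$,

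$$F(t+a)-F(t)\ge\frac{2r+1-1/a}{r(r+1)}.$$

For $t=0$, the same bound follows by taking $\nu=1$.

Let $a=\max_kP(y=k|x)$. The right-hand side above is a lower bound on the probability that $q_\beta(x)$ equals a fixed mode. The expected conditional accuracy of $q_\beta$ is therefore at least $((2r+1)a-1)/(r(r+1))$. Averaging over $x$ gives

$$1-L^\circ\ge\frac{(2r+1)(1-L^*)-1}{r(r+1)}.$$

For $r$ such that $1/(r+1)\le1-L^*\le1/r$, this reads $L^\circ\le G(L^*)$.

For the converse, take $H>r$ low labels, then middle labels $k_r<\dots<k_1$, and then $H$ high labels. Let $x$ be uniform on $[0,r)$. On $[i-1,i)$, assign the class probabilities as follows:

1. Mass $(r-i)/r$ is spread uniformly over the low labels.
2. Mass $1/r$ is placed on $k_i$.
3. Mass $(i-1)/r$ is spread uniformly over the high labels.

These distributions increase stochastically with $i$. This is immediate at the low and high labels. At the middle labels, the distribution function for $i+1$ is at most $(r-i)/r$, while the one for $i$ is at least $(r-i)/r$.

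The Bayes accuracy is $1/r$. The modes $k_i$ decrease, so a monotone classifier can predict the mode on at most one of the $r$ intervals. Every other prediction is correct with probability at most $1/H$. Its accuracy is therefore at most $1/r^2+1/H$.

For a general $u$, write $1-u=\lambda/r+(1-\lambda)/(r+1)$ with $0\le\lambda\le1$. Mix the examples for $r$ and $r+1$ with weights $\lambda$ and $1-\lambda$, placing the second entirely above the first in both the attribute and the labels. Extend the class distributions to $\mathbb{R}$ as in Section 4.4. Then $L^*=u$ and $L^\circ\ge G(u)-1/H$, and we take $H$ large. □

## 6 Asymptotic Risk of Isotonic Classification

The direct method of [1], isotonic classification, returns a monotone function $\hat h_n$ that minimizes the empirical risk on $n$ i.i.d. examples. Suppose that $P$ is monotonically constrained and $P(x)$ has a density. For linear loss, $L(\hat h_n)\to L^*$ with probability one [1, Theorem 12]. The plug-in method based on multiple isotonic regression has this property for every loss [1, Theorem 13].

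The following standard fact identifies the limit of the direct method in general. We include a proof in the Appendix for completeness.

**Lemma 5.** *If $P(x)$ has a density on $\mathbb{R}^m$, then for every loss and every choice of the minimizers, $L(\hat h_n)\to L^\circ$ with probability one.*

Since the examples in Theorems 4 and 6 have densities, we obtain:

**Corollary 1.** *Consider monotonically constrained distributions for which $P(x)$ has a density and $L^*>0$. Let $L_\infty$ be the almost sure limit of the risk of isotonic classification.*

1. *Over V-shaped difference losses on $K$ classes, the supremum of $L_\infty/L^*$ is $2-\Theta(1/\log K)$. The same holds when $m=4$ is fixed.*
2. *Over concave losses and all $K$, the supremum of $L_\infty/L^*$ is $3/2$.*
3. *For 0-1 loss and $L^*=u\in(0,1)$, the supremum of $L_\infty$ over all $K$ is $G(u)$.*

The plug-in and direct methods coincide for linear loss [1, Theorem 10]. The corollary shows that for general V-shaped difference losses their limiting risks can differ by a factor arbitrarily close to 2, and never by more.

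## 7 Conclusions

We determined how far the convexity condition of [1] can be relaxed. Under stochastic dominance, every V-shaped difference loss admits a monotone classifier within a factor $2-\Omega(1/\log K)$ of the Bayes risk, and an example with four attributes matches both terms of this bound. For concave losses, the sharp factor over all $K$ is $3/2$. For V-shaped losses with no further structure, there is no finite factor even with three classes.

Several quantities remain undetermined: the constant in the term $1/\log K$, the worst case over V-shaped difference losses with at most three attributes, and the exact factor for an individual loss $|y-k|^p$ with $0<p<1$.

## Appendix

**Proof of Lemma 2.** The maxima exist because $D=0$ always qualifies. Since $0\le\tau_j\le\tau_{j+1}$, we have

$$D_{j+1}^-\le D_j^-\le D_j^+\le D_{j+1}^+.$$

Hence $n_j=\ell(D_j^+)-\ell(D_j^-)$ lies in $[0,\Lambda]$ and is nondecreasing in $j$. We will find $p_j$ and $p_j'$ such that

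$$f(d_{+,j})\le e^{p_j}a,\qquad f(d_{-,j})\le e^{-p_j'}a.$$

Suppose first that $n_{j+1}-n_j<1$. Then both $\ell(D_{j+1}^+)-\ell(D_j^+)$ and $\ell(D_j^-)-\ell(D_{j+1}^-)$ are below 1. By integrality, $D_{j+1}^+\le2D_j^+$ and $D_j^-\le2D_{j+1}^-$. Thus $d_{+,j}=D_j^+$ and $d_{-,j}=D_{j+1}^-$. We take $p_j=\tau_j(D_j^+)$ and $p_j'=\tau_{j+1}(D_{j+1}^-)$, which gives

$$p_j-p_j'\le-\eta-\gamma n_j.$$

If $n_{j+1}-n_j\ge1$, we use only $d_{+,j}\le D_{j+1}^+$ and $d_{-,j}\le D_j^-$. We take $p_j=\tau_{j+1}(D_{j+1}^+)$ and $p_j'=\tau_j(D_j^-)$, which gives $p_j-p_j'\le\eta-\gamma n_j$. In both cases,

$$p_j-p_j'\le-\eta+2\eta(n_{j+1}-n_j)-\gamma n_j.\tag{8}$$

The geometric distribution satisfies $\Pr(J=j)=(1+1/S)\Pr(J=j+1)$, so $\mathbb{E}[n_{J+1}]\le(1+1/S)\mathbb{E}[n_J]$. Since $\gamma=2\eta/S$, averaging (8) yields

$$\mathbb{E}[p_J-p_J']\le-\eta.\tag{9}$$

Both $p_j$ and $p_j'$ lie in $[0,w_j]$, where $w_j=(j+1)\eta+\gamma\Lambda=\eta(j+1+2S)$. The functions $e^z-z$ and $e^{-z}+z$ increase for $z\ge0$, so

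$$e^{p_j}+e^{-p_j'}\le p_j-p_j'+2\cosh w_j.\tag{10}$$

We may realize $J$ as $\lfloor Z/\ln(1+1/S)\rfloor$, where $Z$ is a standard exponential variable. As $S\ge1$, we have $J\le(S+1)Z\le2SZ$. Thus $w_J\le\delta(2Z+3)$, where $\delta=\eta S\le1/60$. It follows that

$$\mathbb{E}[\cosh w_J]\le\frac{\cosh3\delta+2\delta\sinh3\delta}{1-4\delta^2}\le\frac{1+10.7\delta^2}{1-4\delta^2}\le1+15\delta^2=1+\frac1{240\Lambda}.$$

Together with (9) and (10), this gives

$$\mathbb{E}[f(d_{\sigma,J})]\le\Big(1+\frac1{240\Lambda}-\frac\eta2\Big)a=\Big(1-\frac1{240\Lambda}\Big)a.\qquad\square$$

**Proof of Lemma 5.** Divide $[-T,T)^m$ into $Q^m$ congruent half-open cubes, and group them into at most $mQ^{m-1}$ diagonals in the direction $(1,\dots,1)$. An upper set $U$ that meets a cube contains all later cubes on the same diagonal. Hence the cubes meeting both $U$ and its complement have total volume at most $m(2T)^m/Q$.

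Fix $\epsilon>0$, and choose first $T$ and then $Q$ large. By absolute continuity, every upper set lies between two members of a fixed finite family of sets whose probabilities differ by at most $\epsilon$. Apply the strong law of large numbers to this family, separately for each label, and let $\epsilon\to0$ along a sequence. With probability one, the empirical frequencies of the events $\{x\in U,\ y=l\}$ converge uniformly over upper sets $U$ and labels $l$.

For monotone $h$, the sets $\{h\ge k\}$ are upper sets, and

$$L(y,h(x))=L(y,1)+\sum_{k=2}^K\big(L(y,k)-L(y,k-1)\big)1_{h(x)\ge k}.$$

The empirical risk therefore converges to the risk uniformly over monotone classifiers, and the claim follows. □
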